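# Efficient variable selection in the continuous generalized linear model with current status data and an unknown, nonsmooth error density

Claude

*Autonomous unpublished manuscript*

**Summary.** For the continuous generalized linear model with current status data, Tian, Wang and Song (2014) obtained the oracle property of the SCAD penalized likelihood when the error distribution is known and smooth and the number $p$ of covariates satisfies $p^3/n\to0$. We construct a SCAD estimator that uses neither the error density nor the inspection density, and neither density need be continuous. Suppose that the link has $s\ge2$ derivatives of at most exponential growth and that the number $k$ of nonzero coefficients satisfies $k\log p\le n^\gamma$ for some $\gamma<1-1/s$. If these coefficients are of larger order than $\sqrt{\log p/n}$, the estimator selects the true model, and its linear contrasts are asymptotically normal with the semiparametric efficient variance of that model. For the identity and exponential links, every $\gamma<1$ is allowed. We assume sub-Gaussian covariates, a coefficient vector of bounded norm, finite and nonsingular information, and quantitative identifiability. The inspection time is independent of the covariates and has a finite mean and a bounded, roughly unimodal density.

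**Key words:** Bias reduction; Current status data; Oracle property; SCAD penalty; Semiparametric efficiency; Ultrahigh dimension.

## 1 Introduction

A current status observation records only whether an event has happened by an inspection time. The regression residuals are therefore never seen, and a postulated error distribution is hard to check. It is desirable to select variables without such a postulate.

Tian, Wang and Song (2014) studied the model $Y=g(\beta^\top X)+\varepsilon$ under this sampling scheme, with the SCAD penalty of Fan and Li (2001). Their oracle theorem assumes a known, twice differentiable error density, $p^3/n\to0$, and nonzero coefficients of larger order than $\sqrt{p/n}$. Oracle theorems with $p\gg n$ are available for canonical generalized linear models (Fan and Lv, 2011) and for the Cox model under right or interval censoring (Bradic et al., 2011; Pak et al., 2024). These models do not cover an unspecified error distribution.

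For an unknown error distribution and fixed $p$, efficient estimation was studied by Cosslett (1987), Klein and Spady (1993), Li and Zhang (1998) and Murphy et al. (1999). Groeneboom and Hendrickx (2018) come arbitrarily close to the information bound. They assume two or three derivatives of the nuisance functions, but allow the inspection time to depend on the covariates. In growing dimension, Khan et al. (2021) analyze gradient methods for monotone index models under smoothness conditions. Eftekhari et al. (2021) give root-$n$ inference for sparse single-index models with elliptical designs, and Ouyang and Yang (2023) combine a special regressor with SCAD selection.

A second difficulty arises when the true model is large. Even in smooth parametric models, likelihood estimators can have a non-negligible bias once the dimension reaches $\sqrt n$ (Portnoy, 1988). The jackknife extends the range to about $n^{2/3}$ (Lin et al., 2024). For functionals of smoothness $s$, higher-order corrections reach about $n^{1-1/s}$ (Koltchinskii and Zhilova, 2021; Koltchinskii and Li, 2023; see also Chang and Kuchibhotla, 2026). All these corrections rely on derivatives, which our likelihood need not have.

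We show that no derivative of the error density is needed, and that the density need not be known. Under the conditions of Section 3, the oracle property holds with the efficient variance for $k\log p\le n^\gamma$, $\gamma<1-1/s$, where $s$ is the smoothness of the *known link alone*. The reason is that integration over an independent inspection time transfers all derivatives to a weight of our choice. Our estimator differs from the penalized likelihood estimator. We also assume sub-Gaussian covariates in place of bounded coordinates, and add a bound on the coefficient norm, an identifiability condition and mild conditions on the inspection density.

Several tools are borrowed. Integration over an independent regressor comes from Lewbel (2000), and our cell weights are related to the spacings of Lewbel and Schennach (2007). Pairwise estimating functions for these data appear in Li and Zhang (1998). Evaluating Taylor terms at independent estimates follows Koltchinskii and Li (2023). Regularized scores and sample splitting go back to Bickel (1982) and Schick (1986), and the comparison of a global concave-penalized minimizer with an oracle follows the approach of Zhang and Zhang (2012).

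Section 2 defines the estimator and Section 3 states its properties. Section 4 verifies the conditions in examples, and Section 5 discusses limitations. The Appendix contains the proofs.

## 2 Model and penalized estimating function

### 2.1 The model with an unknown error distribution

Let
$$Y=g(\beta_0^\top X)+\varepsilon,\qquad \delta=1(Y\le Z),$$
where $X\in\mathbb R^p$, $Z$ and $\varepsilon$ are independent and $g$ is known. We observe $n$ independent copies of $W=(\delta,X,Z)$. The distribution function $F$ of $\varepsilon$, the density $h$ of $Z$ and the law of $X$ are unknown. The error need not be centered, so an additive intercept is absorbed in $F$.

The functions $g,F,h$ are fixed, while $p\ge2$, $\beta_0$ and the law of $X$ may depend on $n$. Let $S$ be the support of $\beta_0$ and $k=|S|\ge1$. With $\mu(x)=g(\beta_0^\top x)$ and $U=Z-\mu(X)$, we have $\Pr(\delta=1\mid X,Z)=F(U)$.

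The procedure uses a fixed integer $s\ge2$, a fixed $\gamma\in[1/3,1-1/s)$, a fixed bound $R$ on $\|\beta_0\|$, and a tuning parameter $\lambda=\lambda_n$. Put
$$K=\lfloor n^\gamma/\log p\rfloor,\qquad \tau=\log n,\qquad b=\tau^{-3}.$$
Divide the sample into two halves and call one of them $B_*$. Divide the other into blocks $B_1,B_2,\dots$ of equal size, discarding remainders. The number of blocks needed depends only on $s$.

### 2.2 Preliminary estimators

Fix a $C^\infty$ density $\varphi$ supported in $[-1,1]$ with $\sum_{j\in\mathbb Z}\varphi(z-j)=1$, and let $\varphi_b=b^{-1}\varphi(\cdot/b)$. Fix also a $C^\infty$ function $\eta:\mathbb R\to[0,1]$ that equals 0 on $(-\infty,1]$ and 1 on $[2,\infty)$.

**Step 1.** Let $(\tilde\beta,\tilde F)$ minimize $\sum_{i\in B_1}\{\delta_i-H(Z_i-g(\beta^\top X_i))\}^2$. Here $\beta\in n^{-2}\mathbb Z^p$ satisfies $\|\beta\|\le R$ and $\|\beta\|_0\le K$, and $H$ is the empirical distribution function of any $\lceil n^{1/3}\rceil$ points of $n^{-1}\mathbb Z\cap[-n,n]$, with repetitions allowed. Define
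$$\tilde\mu(x)=g(\tilde\beta^\top x),\qquad \chi(x)=1(|\tilde\beta^\top x|\le\log\tau),\qquad \tilde G(x)=\chi(x)g'(\tilde\beta^\top x)x,$$
and write $\tilde G_i=\tilde G(X_i)$.

**Step 2.** Let $\hat h_j$ be the height of the density histogram of $\{Z_i:i\in B_1\}$ on $[j/\tau,(j+1)/\tau)$. Set
$$\underline h_j=\min(\hat h_{j-2},\hat h_{j+1}),\qquad \hat h(z)=\sum_j\underline h_j\,1(\underline h_j\ge1/\tau)\,\varphi(\tau z-j).$$

**Step 3.** Let $\hat F=\tilde F*\varphi_b$, $\hat f=\hat F'$, and
$$\hat q=\frac{\hat f}{\hat F(1-\hat F)+(1+\hat f)/\tau},\qquad \psi(x,u)=\chi(x)\hat h(u+\tilde\mu(x)).$$
Let $\hat\pi(u)$ be the average of $\psi(X_i,u)$ over $B_2$. With $0/0=0$, define
$$\nu=\hat q\,\eta(\tau\hat\pi)/\hat\pi,\qquad \omega(u;x,x')=\nu(u)\psi(x,u)\psi(x',u).$$
The weight $\omega$ is smooth and compactly supported in $u$, and symmetric in $(x,x')$.

**Step 4.** Split $B_3$ into disjoint pairs $(i,i')$. Let $\hat A$ be the average over these pairs of
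$$\tfrac12(\tilde G_i-\tilde G_{i'})^{\otimes2}\int\omega(u;X_i,X_{i'})\,d\tilde F(u),\qquad\text{where }v^{\otimes2}=vv^\top .$$

### 2.3 Penalized criterion

Partition the line into *cells* by the multiples of $1/(\tau\lceil n^{3/4}\rceil)$. For a block $B$ and $i\in B$, let $w_i$ be the cell length divided by the number of inspection times of $B$ in the cell of $Z_i$. Define
$$\Phi(d;y,z,x,x')=\omega(u;x,x')\{y-\hat F(u)\}\quad\text{at }u=z-g(\tilde\beta^\top x+d),$$
and let $\kappa_j(W,x')=\partial_d^j\Phi(0;\delta,Z,X,x')/j!$. For two blocks $B,B'$ and $0\le j<s$, define the multilinear map
$$T_j[\theta_1,\dots,\theta_j]=\frac1{|B'|}\sum_{i\in B}\sum_{i'\in B'}w_i(\tilde G_i-\tilde G_{i'})\,\kappa_j(W_i,X_{i'})\prod_{l=1}^j\theta_l^\top X_i. \tag{2.1}$$

The SCAD penalty is given by $p_\lambda(0)=0$ and $p_\lambda'(t)=\min\{\lambda,(a\lambda-t)_+/(a-1)\}$ for $t>0$, with a fixed $a>2$. An *update* takes estimators $\beta^{1},\dots,\beta^{s-1}$ and two unused blocks $B,B'$. It sets $\theta_l=\beta^{l}-\tilde\beta$ and returns a global minimizer over $\|\beta\|_0\le K$ of
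$$Q(\beta)=(\beta-\beta^1)^\top\sum_{j=0}^{s-1}T_j[\theta_1,\dots,\theta_j]+\tfrac12(\beta-\beta^1)^\top\hat A(\beta-\beta^1)+\sum_{j=1}^pp_\lambda(|\beta_j|). \tag{2.2}$$
Ties are broken measurably, and the update returns 0 if there is no minimizer.

The estimator of level 0 is $\tilde\beta$. An estimator of level $r+1$ is an update of $s-1$ estimators of level $r$ that share no blocks except $B_1,B_2,B_3$. Compute one estimator of level $s-1$, taking $B=B_*$ in its last update. Repeat the whole construction with the two halves exchanged. The average of the two results is $\hat\beta$.

## 3 Asymptotic properties of the penalized estimator

Let $f$ be the density of $F$. Put $q=f/\{F(1-F)\}$ where $0<F<1$, and $q=0$ elsewhere. Define
$$D=q(U)\{\delta-F(U)\},\qquad G=g'(\beta_0^\top X)X,\qquad m(u)=E(G\mid U=u).$$
When $F$ is known, the score is $-DG$ and the information is $I=E(D^2GG^\top)$. When $F$ is unrestricted, the efficient score is obtained by subtracting the conditional expectation given $(U,\delta)$:
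$$\ell^*=-D\{G-m(U)\},\qquad I^*=E(\ell^*\ell^{*\top}).$$
See Groeneboom and Hendrickx (2018, equation (1.1)) for the identity link. The submatrix $I^*_{SS}$ is the efficient information of an oracle who knows $S$.

We use the following conditions, in which $c,C>0$ do not depend on $n$.

**(A1)** $F$ is absolutely continuous and $\mathcal J=\int qf\,du<\infty$.

**(A2)** $h\le C$, $E|Z|<\infty$, and $h(z)\ge c\min\{h(z_1),h(z_2)\}$ whenever $z_1<z<z_2$.

**(A3)** $g\in C^s(\mathbb R)$ and $|g^{(j)}(t)|\le Ce^{C|t|}$ for $0\le j\le s$.

**(A4)** $\|\beta_0\|\le R$, and $E\exp\{(v^\top X)^2/C\}\le2$ for all unit vectors $v$.

**(A5)** $\lambda_{\min}(I^*)\ge c$, and for all distribution functions $H$ and all $\|\beta\|\le R$,
$$E\{H(Z-g(\beta^\top X))-F(U)\}^2\ge c\|\beta-\beta_0\|^2 .$$

Condition (A1) asks only for finite information. Condition (A2) says that $h$ is unimodal up to a constant factor. Both hold for any density lying between two positive multiples of a normal or logistic density, even a nowhere continuous one. Section 4 gives simple sufficient conditions for (A5).

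**Theorem 3.1 (Consistency).** *Suppose that (A1)–(A5) hold, that $1/3\le\gamma<1-1/s$, and that*
$$k\log p\le n^\gamma,\qquad \frac{\sqrt{\log p/n}}{\lambda}\to0,\qquad \frac{\min_{j\in S}|\beta_{0j}|}{\lambda}\to\infty. \tag{3.1}$$
*Then $\|\hat\beta-\beta_0\|=O_P(\sqrt{k/n})$.*

**Theorem 3.2 (Oracle property).** *Under the conditions of Theorem 3.1, the following hold.*

*(1) Selection: $\Pr\{\operatorname{supp}(\hat\beta)=S\}\to1$.*

*(2) Asymptotic normality: for every nonrandom sequence of unit vectors $\alpha\in\mathbb R^k$,*
$$\sqrt n\,\alpha^\top (I^*_{SS})^{1/2}(\hat\beta_S-\beta_{0S})=\frac1{\sqrt n}\sum_{i=1}^n\alpha^\top(I^*_{SS})^{-1/2}\ell^*_S(W_i)+o_P(1)\xrightarrow{D}N(0,1).$$

*(3) Standard errors: with $\hat A$ from either half, $\sqrt n\,\alpha^\top(\hat\beta_S-\beta_{0S})/(\alpha^\top\hat A_{SS}^{-1}\alpha)^{1/2}\xrightarrow{D}N(0,1)$.*

**Remark 3.1.** The dimension and signal conditions in Theorem 3.2 of Tian et al. (2014) imply (3.1) with $\gamma=2/5$. With three derivatives of $g$, as in that paper, any $\gamma<2/3$ is allowed here. If (A3) holds for every $s$, any $\gamma<1$ is allowed.

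**Remark 3.2.** The limiting exponent 1 cannot be raised. Given the covariates and inspection times, the data take at most $2^n$ values. A procedure that recovers each of the $\binom pk$ supports with probability at least $1/2$ therefore needs $k\log(p/k)\le(n+1)\log2$. Moreover, signals of order at least $\sqrt{\log(p-k)/n}$ are necessary even in uncensored Gaussian regression (Wainwright, 2009).

If $F$ is known, make three changes. Use only $H=F$ in Step 1. Replace $\frac12(\tilde G_i-\tilde G_{i'})^{\otimes2}$ by $\tilde G_i^{\otimes2}$ in Step 4, and $\tilde G_i-\tilde G_{i'}$ by $\tilde G_i$ in (2.1). Finally, subtract from $T_0$ the vector
$$T_{\rm c}=\frac1{|B||B'|}\sum_{i\in B}\sum_{i'\in B'}\tilde G_i\int\omega(u;X_i,X_{i'})(F-\hat F)(u)\,du .$$

**Theorem 3.3 (Known error distribution).** *For this version, Theorems 3.1 and 3.2 hold with $I$ and $-DG$ in place of $I^*$ and $\ell^*$. Condition (A5) is needed only with $I$ in place of $I^*$ and with $H=F$.*

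## 4 Examples

**Proposition 4.1.** *Assume (A1)–(A4) and*
$$\operatorname{Var}\{g(\beta^\top X)-g(\beta_0^\top X)\}\ge c\|\beta-\beta_0\|^2\qquad\text{for }\|\beta\|\le R+1. \tag{4.1}$$
*There is a constant $M$, depending only on $F$ and the constants in (A3), (A4) and (4.1), such that (A5) holds whenever $h$ is bounded away from zero on $[-4M,4M]$. In particular, (A5) holds if $h$ is everywhere positive.*

In the following examples, assume (A1), (A2), (A4) and $h>0$.

**Example 1.** For $g(t)=t$, condition (4.1) says that $\lambda_{\min}\{\operatorname{Cov}(X)\}\ge c$. Theorem 3.2 then covers the accelerated failure time model with unspecified errors, for every $\gamma<1$. The covariates may be discrete and correlated.

**Example 2.** Let $g(t)=e^t$ and let $X$ be standard normal. Since $E(Xe^{\beta^\top X})=\beta e^{\|\beta\|^2/2}$, Bessel's inequality bounds the variance in (4.1) below by $\|\beta e^{\|\beta\|^2/2}-\beta_0e^{\|\beta_0\|^2/2}\|^2$. This is at least $\|\beta-\beta_0\|^2$ because $e^{\|\beta\|^2/2}$ is 1-strongly convex. Again every $\gamma<1$ is allowed.

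**Example 3.** In either example, suppose that $X\sim N(0,\Sigma)$. Regressing $X$ on $\beta_0^\top X$ shows that $m(U)$ and $I\beta_0$ are multiples of $\Sigma\beta_0$. Since $I-I^*=E\{D^2m(U)^{\otimes2}\}$, the Sherman–Morrison formula shows that $(I^*_{SS})^{-1}-I_{SS}^{-1}$ is a multiple of $\beta_{0S}\beta_{0S}^\top$. For contrasts orthogonal to $\beta_{0S}$, the estimator therefore matches an oracle who knows both $S$ and $F$.

## 5 Discussion

With an independent inspection time, the range of sparsity in Theorem 3.2 does not depend on any smoothness of the error or inspection density. The proof uses this independence in an essential way, and does not cover inspection times that depend on the covariates.

The results are asymptotic and concern statistical attainability. Step 1 and (2.2) involve global searches over sparse vectors, and we make no claim about polynomial running time or small-sample performance. The boundary regime in which only $k\log p=o(n)$ is assumed is not settled here.

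## A Appendix

Put $\rho=n^{-(1-\gamma)/2}$. The letter $L$ denotes a bound of the form $C\tau^C$ that may change from line to line. Thus $L\rho\to0$ and $L\rho^s=o(n^{-1/2})$. A vector is *sparse* if it has at most $2K$ nonzero entries. The letter $v$ denotes a unit vector, and all bounds are uniform in $v$.

Through Lemma A.3, $E$ integrates over a new observation $W$ and an independent copy $X'$ of $X$, with $B_1,B_2,B_3$ fixed. Write $\tilde G'=\tilde G(X')$ and
$$\theta_0=\beta_0-\tilde\beta,\qquad \Delta=\tilde\mu(X)-\mu(X),\qquad \pi(u)=E\psi(X,u),$$
$$A(H)=\tfrac12E\Big\{(\tilde G-\tilde G')^{\otimes2}\int\omega(u;X,X')\,dH(u)\Big\}.$$
Let $\mathcal Z$ be the union of the intervals $[(j-1)/\tau,(j+1)/\tau]$ with $\underline h_j\ge1/\tau$, and let $\mathcal U=\{\hat\pi\ge1/\tau\}$. Let $\bar h(z)$ be the average of $h$ over the cell of $z$. Put $F_b=F*\varphi_b$ and $f_b=F_b'$, and define $q_b$ from $F_b$ as $\hat q$ is defined from $\hat F$.

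We use two facts repeatedly. First, by (A3) and (A4), for each fixed $r$ and $\|\beta\|\le R+1$,
$$\|v^\top G\|_{L^r}+\|v^\top\tilde G\|_{L^r}\le C,\qquad\|g(\beta^\top X)-\mu(X)\|_{L^r}\le C\|\beta-\beta_0\|. \tag{A.1}$$
Second, every distribution function $H$ satisfies
$$\int|H(u+d)-H(u)|\,du=|d|. \tag{A.2}$$

**Lemma A.1.** *With probability tending to one, the following hold with nonrandom bounds.*

*(a) $\hat h\le Ch$, $\|\hat h-h\|_1=o(1)$, and $h\ge c/\tau$ on $\mathcal Z$.*

*(b) $\|\theta_0\|+\|\hat\pi-\pi\|_\infty+\int_{\mathcal U}|\tilde F-F|+\sup_{\mathcal U}(|\hat F-F_b|+|\hat q-q_b|)\le L\rho$.*

*(c) $|v^\top\{\hat A-A(\tilde F)\}\theta|\le L\rho$ for all sparse unit vectors $v,\theta$.*

*(d) For each block used as $B$ in (2.1), every cell of $\mathcal Z$ is occupied, and $\big||B|w_i\bar h(Z_i)-1\big|\le1/\tau$ whenever $Z_i\in\mathcal Z$.*

**Proof.** (a) By the Dvoretzky–Kiefer–Wolfowitz inequality, all $\hat h_j$ are within $L/\sqrt n$ of the corresponding bin averages of $h$. If $\underline h_j\ge1/\tau$, bins $j-2$ and $j+1$ therefore contain interior points where $h\ge\underline h_j/2$. By (A2), $h\ge c\underline h_j$ on $[(j-1)/\tau,(j+1)/\tau]$. This gives the first and third assertions. At Lebesgue points of $h$, $|\hat h-h|$ has a nonrandom bound tending to zero. Dominated convergence gives the second assertion.

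We record some consequences of (a). The sets $\mathcal Z$ and $\mathcal U$ have measure at most $C\tau$, and $|\hat h'|\le C\tau$. Since $\hat q\le\tau$, we have $0\le\omega\le C\tau^2$. The weight $\omega$ vanishes off $\mathcal U$, and its $u$-derivatives of any fixed order are bounded by $L$. Each $\kappa_j$ vanishes unless $\chi(X)=1$ and $Z\in\mathcal Z$, and $|\kappa_j|+|\partial_z\kappa_j|\le L$.

(b) The class in Step 1 has log-cardinality at most $Cn^\gamma\log n$. To approximate the truth, round $\beta_0$ toward zero, and take equally spaced quantiles of $F$, clipped to $[-n,n]$ and rounded. By (A.1), (A.2), the bound on $h$ and $\Pr(|U|\ge n)\le C/n$, this member approximates $F(U)$ with mean squared error $O(n^{-2/3})$.

For each member of the class, the excess squared loss is bounded by 1 and its variance is at most four times its mean. Bernstein's inequality and a union bound give
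$$E\{\tilde F(\tilde U)-F(U)\}^2\le L\rho^2,\qquad\text{where }\tilde U=Z-\tilde\mu(X).$$
Hence $\|\theta_0\|\le L\rho$ by (A5), and $E|\tilde F(\tilde U)-F(\tilde U)|\le L\rho$ by (A.2). By (a), $\pi$ is at most $C$ times the density of $\tilde U$. Therefore $\int|\tilde F-F|\pi\le L\rho$.

Given $B_1$, the squared $L^2(du)$ norms of $\hat\pi-\pi$ and of its derivative have expectation at most $L/n$. Their sum bounds $\|\hat\pi-\pi\|_\infty^2$, which proves the bound for $\hat\pi$. Since $\pi$ is $C\tau$-Lipschitz, $\pi\ge1/(2\tau)$ on the $b$-neighborhood of $\mathcal U$. The integral of $|\tilde F-F|$ over this neighborhood is thus at most $L\rho$. Convolution with $\varphi_b$ and $\varphi_b'$ gives the remaining bounds.

(c) Given $B_1,B_2$, the matrix $\hat A$ is an average of independent matrices with mean $A(\tilde F)$. Their quadratic forms have sub-exponential norm at most $L$. There are $1/4$-nets of the unit spheres on all supports of size at most $4K$ with at most $\exp(Cn^\gamma)$ points in total. Bernstein's inequality on these nets proves (c).

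(d) The set $\mathcal Z$ contains at most $Ln^{3/4}$ cells, each with expected count at least $n^{1/4}/L$. Apply the binomial Chernoff bound. ∎

We work on this event from now on. Parts (a)–(c) involve only $B_1,B_2,B_3$. They also give $\Pr\{\chi(X)=0\}=o(1)$, $\|\Delta\|_{L^r}\le L\rho$ and $\|v^\top(\tilde G-G)\|_{L^4}=o(1)$.

The measures $dz$, $(h/\bar h)\,dz$ and the measure with mass $w_i$ at $Z_i$ give each cell of $\mathcal Z$ the same mass, which is at most $n^{-3/4}$. Suppose that $\Lambda$ vanishes off $\mathcal Z$ and has total variation at most $L$, and that $\varpi$ is constant on cells and bounded by $L$ on $\mathcal Z$. Summing the oscillations of $\Lambda$ over the cells gives
$$\Big|\sum_{i\in B}w_i(\Lambda\varpi)(Z_i)-\int\Lambda\varpi\Big|+\Big|\int\Lambda\varpi\frac h{\bar h}-\int\Lambda\varpi\Big|\le Ln^{-3/4}. \tag{A.3}$$

The population version of (2.1) is
$$\bar T_j[\theta_1,\dots,\theta_j]=\int E\Big\{(\tilde G-\tilde G')\kappa_j(W,X')\prod_{l\le j}\theta_l^\top X\Bigm| Z=z\Big\}dz .$$
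Part (b) of the next lemma is the key step. The errors in $\hat F$, $\hat h$ and $\hat q$ do not enter its bound.

**Lemma A.2.** *(a) $\|\bar T_j[\theta_1,\dots,\theta_j]\|\le L\prod_l\|\theta_l\|$.*

*(b) $\|\sum_{j<s}\bar T_j[\theta_0,\dots,\theta_0]\|\le L\rho^s$.*

*(c) $|v^\top\{\hat A-A(F)\}\theta|+|v^\top(\bar T_1-\hat A)\theta|\le L\rho$ for sparse unit vectors $v,\theta$.*

**Proof.** Part (a) follows from Hölder's inequality and the bounds on $\kappa_j$ and $|\mathcal Z|$.

For (b), note that $\Phi$ is affine in $y$. Averaging over $\delta$ therefore amounts to setting $y=F(z-\mu(x))$. At $d_0=\theta_0^\top x$, the substitution $u=z-\mu(x)$ gives
$$\int\Phi\{d_0;F(z-\mu(x)),z,x,x'\}\,dz=\int\omega(u;x,x')(F-\hat F)(u)\,du. \tag{A.4}$$
The right side is symmetric in $(x,x')$, so its product with $\tilde G-\tilde G'$ has expectation exactly zero.

Now expand the left side about $d=0$ to degree $s-1$, holding $y$ fixed. Only $\omega$, $\hat F$ and $g$ are differentiated. By (A3) and the factor $\chi(x)$ in $\omega$, we have $\int|\partial_d^s\Phi|\,dz\le Le^{C|d|}$. The integral form of the remainder gives
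$$\Big|v^\top\sum_{j<s}\bar T_j[\theta_0,\dots,\theta_0]\Big|\le L\,E\big\{|v^\top(\tilde G-\tilde G')|\,|\theta_0^\top X|^se^{C|\theta_0^\top X|}\big\}\le L\rho^s .$$

For (c), integration by parts gives $\|A(\tilde F)-A(F)\|\le L\int_{\mathcal U}|\tilde F-F|\le L\rho$. Since $\int\partial_u(\omega\hat F)\,du=0$, the matrix of $\bar T_1$ is
$$-E\Big\{(\tilde G-\tilde G')\tilde G^\top\int F(u+\Delta)\,\partial_u\omega\,du\Big\}.$$
By (A.2), deleting $\Delta$ changes this by at most $L\rho$ in operator norm. The resulting matrix is $A(F)$, by integration by parts and symmetry. Lemma A.1(c) completes the proof. ∎

**Lemma A.3.** *(a) The variables $(v^\top\ell^*)^2$ are uniformly integrable over $n$ and $v$.*

*(b) $v^\top(\hat A-I^*)v=o(1)$ for sparse $v$.*

*(c) With $\Xi(W)=E\{(\tilde G-\tilde G')\kappa_0(W,X')\mid W\}$, we have $E[v^\top\{\Xi/\bar h(Z)+\ell^*\}]^2=o(1)$.*

**Proof.** Let $\mathfrak m$ be the measure on $\mathbb R\times\{0,1\}$ under which $u$ has Lebesgue measure and $y$ given $u$ is Bernoulli$(F(u))$. The law of $(X,U,\delta)$ has density $h(u+\mu(x))\le C$ with respect to $P_X\otimes\mathfrak m$, and $\int D^2d\mathfrak m=\mathcal J$. Hence
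$$E\{(Dv^\top G)^2;|Dv^\top G|>t^2\}\le C\int_{|D|>t}D^2d\mathfrak m+C\,E\{(v^\top G)^2;|v^\top G|>t\},$$
which tends to zero uniformly as $t\to\infty$. Since $Dv^\top m(U)=E(Dv^\top G\mid U,\delta)$, part (a) follows. We prove (b) and (c) in three steps.

*The scalar score.* Let $D_b(u,y)=q_b(u)\{y-F_b(u)\}$. By the Cauchy–Schwarz inequality and the concavity of $t(1-t)$, we have $f_b^2\le\{(qf)*\varphi_b\}F_b(1-F_b)$. Also $\int|F-F_b|\le b$ by (A.2). Thus
$$\int D_b^2\,d\mathfrak m=\int q_b^2\{F_b(1-F_b)+(F-F_b)(1-2F_b)\}\,du\le\mathcal J+\tau^2b=\mathcal J+o(1).$$
On $\{0<F<1\}$ we have $D_b\to D$ almost everywhere, and $D=0$ elsewhere. Fatou's lemma and the Riesz–Scheffé lemma now give $D_b\to D$ in $L^2(\mathfrak m)$. Moreover,
$$\int|q_b-q|f\le\Big\{\mathcal J\int(q_b-q)^2F(1-F)\Big\}^{1/2}\le\mathcal J^{1/2}\|D_b-D\|_{L^2(\mathfrak m)}\to0. \tag{A.5}$$

*The covariate factor.* Write
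$$h_u=h(u+\mu(X)),\qquad \psi_u=\psi(X,u),\qquad \vartheta_u=\chi(X)(\hat h/h)(u+\mu(X))\le C.$$
Let $p_U(u)=Eh_u$ be the density of $U$, so that $m(u)=E(h_uG)/p_U(u)$. Put $\tilde m(u)=E(\psi_u\tilde G)/\pi(u)$ and $\iota=\eta(\tau\hat\pi)\pi/\hat\pi$. Then $0\le\iota\le2$ and $\iota=0$ off $\mathcal U$. For each $u$, define three elements of $L^2(P_X)$, whose norm we write as $\|\cdot\|_X$:
$$M_0=h_u^{1/2}v^\top(G-m),\qquad M_1=\iota\,h_u^{1/2}\vartheta_u\,v^\top(\tilde G-\tilde m),\qquad M_2=(\iota\psi_u)^{1/2}v^\top(\tilde G-\tilde m).$$
We have $E|\psi_u-h_u\vartheta_u|\le C\tau E|\Delta|\le L\rho$. On $\mathcal U$ this gives $E(h_u\vartheta_u^2)\le C\pi$ and $\pi\le Cp_U$. In addition, $\pi(v^\top\tilde m)^2\le E\{\psi_u(v^\top\tilde G)^2\}\le C\pi^{1/2}$. Together with the Cauchy–Schwarz inequality, these bounds yield
$$\|M_i\|_X^2\le Cp_U(u)^{1/2}\le C,\qquad i=0,1,2. \tag{A.6}$$

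Let $\epsilon_n(u)=E(h_u|\vartheta_u-1|)$. Then $\int\epsilon_n\le\|\hat h-h\|_1+\Pr\{\chi(X)=0\}=o(1)$. So $\epsilon_n=o(1)$ uniformly outside a set of Lebesgue measure $o(1)$.

Fix $t>0$, and consider $u$ outside that set with $p_U(u)\ge t$. Uniformly for such $u$, both $\pi$ and $\hat\pi$ equal $p_U+o(1)$, $\iota\to1$, $v^\top m$ is bounded, and $v^\top(\tilde m-m)\to0$. Also
$$E(\psi_u^{1/2}-h_u^{1/2})^4+E\{h_u^2(\vartheta_u-1)^4\}\le C\epsilon_n(u)+L\rho\to0 .$$
Hence $\|M_i-M_0\|_X\to0$ uniformly for these $u$. For all other $u$, use (A.6) and the integrability of $qf$. Letting $t\downarrow0$, we obtain
$$\int qf\,\|M_i-M_0\|_X^2\,du\to0,\qquad i=1,2. \tag{A.7}$$

*Conclusion.* Direct calculation gives $v^\top A(F)v=\int\hat qf\|M_2\|_X^2$ and $v^\top I^*v=\int qf\|M_0\|_X^2$. Part (b) follows from (A.5)–(A.7), Lemma A.1(b) and Lemma A.2(c).

Next,
$$\Xi=\chi(X)\hat h(Z)\,(\iota\hat q)(\tilde U)\{\delta-\hat F(\tilde U)\}\{\tilde G-\tilde m(\tilde U)\}.$$
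The functions $\hat F$, $\iota\hat q=\nu\pi$ and $\iota\hat q\,v^\top\tilde m=\nu E(\psi_uv^\top\tilde G)$ are bounded by $L$ and $L$-Lipschitz. In $v^\top\Xi/h(Z)$ we may therefore replace $\tilde U$ by $U$, and then $\hat q(\delta-\hat F)$ by $D_b$, with an $L^2$ error of at most $L\rho$. This gives
$$E[v^\top\{\Xi/h(Z)+\ell^*\}]^2\le2\int\|D_bM_1-DM_0\|_X^2\,d\mathfrak m+o(1)=o(1). \tag{A.8}$$

It remains to replace $h$ by $\bar h$. The function $\Lambda(z)=E\{(v^\top\Xi)^2\mid Z=z\}$ vanishes off $\mathcal Z$. It has variation at most $L$, because $\Xi$ is smooth in $z$ and $F$ is monotone. By (A.3) with $\varpi=1/\bar h$,
$$\int\Lambda\Big(\frac1{\bar h}-\frac1h\Big)^2h=\int\Lambda\Big(\frac1h-\frac1{\bar h}\Big)+o(1)\le E\Big[\Big\{\frac{v^\top\Xi}{h(Z)}\Big\}^2\Big\{1-\frac{h(Z)}{\bar h(Z)}\Big\}_+\Big]+o(1).$$
The last factor is at most 1 and tends to zero almost surely, by Lebesgue's differentiation theorem. By (a) and (A.8), the expectation tends to zero. This proves (c). ∎

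We now condition on the $\sigma$-field $\mathcal G$ generated by $B_1,B_2,B_3$ and all inspection times. The remaining observations are still independent, and their covariates still have law $P_X$.

For a random vector $\xi$, write $\xi=\mathcal D(a_n)$ if
$$\max_{i\le N}|v_i^\top\xi|=O_P\big(a_n\sqrt{\log(2N)/n}\big)$$
uniformly over $N\le p$ and over $\mathcal G$-measurable sparse vectors $v_1,\dots,v_N$ of norm at most 1. By conditioning, the same bound applies to random directions independent of $\xi$. All such bounds below are uniform on the event of Lemma A.1.

**Lemma A.4.** *(a) Uniformly over fixed unit vectors $\theta_l$,*
$$(T_j-E_{\mathcal G}T_j)[\theta_1,\dots,\theta_j]=\mathcal D(L),\qquad\|(E_{\mathcal G}T_j-\bar T_j)[\theta_1,\dots,\theta_j]\|\le Ln^{-3/4}.$$

*(b) $T_0-E_{\mathcal G}T_0=V+\mathcal D(1/\tau)$, where $V=\sum_{i\in B}w_i\{\Xi(W_i)-E_{\mathcal G}\Xi(W_i)\}=\mathcal D(1)$.*

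**Proof.** The integrand defining $v^\top\bar T_j$ has variation at most $L$, again because $F$ is monotone. The second bound in (a) is therefore (A.3).

For the first bound, delete the summands of (2.1) with $\max_l|\theta_l^\top X_i|>\tau$. This changes $T_j$ with probability at most $Cne^{-c\tau^2}$, and changes its mean by at most $Le^{-c\tau^2}$. Since $|B|w_i\le L$ on $\mathcal Z$, the truncated $v^\top T_j$ is an average over $B\times B'$ of sums of two kernels. One is bounded by $L|v^\top X_i|$ and the other by $L|v^\top X_{i'}|$. Hoeffding's decomposition writes the centered average as two linear terms and a degenerate term.

The doubly centered version of the first kernel is bounded by $L(1+|v^\top X_i|)$. Given $X_{i'}$, its sum over $i$ has $L^r$ norm at most $L\sqrt{rn}$ for all $r\ge2$. Given $B$, these sums are independent and centered. The Marcinkiewicz–Zygmund inequality, whose constant is $C\sqrt r$, bounds the $L^r$ norm of the double sum by $Lrn$. The second kernel is treated with the blocks exchanged. So the degenerate term has $L^r$ norm at most $Lr/n$. Taking $r$ of order $\log(2N)\le Cn^\gamma$ shows that this term is $\mathcal D(L\rho)$.

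Each linear term averages independent centered variables with sub-Gaussian norm at most $L$. This proves (a). If their average variance is at most $\sigma^2$, Bernstein's inequality gives the sharper bound $\mathcal D(\sigma+L\rho)$. Its moment condition is checked by splitting each variable at $L\tau$.

For $j=0$, the linear term over $B$ is $V$. Take $\Lambda$ as in the preceding proof. By Lemma A.1(d), (A.3) and Lemma A.3,
$$|B|\sum_iw_i^2\Lambda(Z_i)\le2\sum_iw_i\frac{\Lambda(Z_i)}{\bar h(Z_i)}=2E\Big\{\frac{v^\top\Xi}{\bar h(Z)}\Big\}^2+o(1)\le C .$$
Thus $V=\mathcal D(1)$. By (A.3), an uncentered summand of the linear term over $B'$ equals
$$E\Big[v^\top(\tilde G-\tilde G')\int\omega(u;X,X')\{F(u+\Delta)-\hat F(u)\}\,du\Bigm|X'\Big]$$
up to an error of $Ln^{-3/4}(1+|v^\top\tilde G'|)$. By (A.2) and Lemma A.1(b), the summand is bounded by $(C\tau^2b+L\rho)(1+|v^\top\tilde G'|)$. Its variance is therefore at most $C/\tau^2$, which proves (b). ∎

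By Lemma A.3 and (A5), $c_0\le v^\top\hat Av\le C$ for sparse $v$ and some $c_0>0$. Let $\|y\|_*$ be the supremum of $|v^\top y|$ over sparse unit vectors. The next lemma shows that SCAD minimization is stable under perturbations in this norm, even when they are much larger than $\lambda$.

**Lemma A.5.** *Let $\beta$ minimize*
$$(\xi+\varrho)^\top(\beta-\beta_0)+\tfrac12(\beta-\beta_0)^\top\hat A(\beta-\beta_0)+\sum_jp_\lambda(|\beta_j|)$$
*over $\|\beta\|_0\le K$. Define $e$ by $e_S=-\hat A_{SS}^{-1}\xi_S$ and $e_{S^c}=0$. There are constants $c_1,C_1>0$ such that, if*
$$\|e\|_\infty\le\lambda,\qquad\|\xi+\hat Ae\|_\infty\le c_1\lambda,\qquad\min_{j\in S}|\beta_{0j}|\ge C_1\lambda,$$
*then $\|\beta-\beta_0-e\|\le4\|\varrho\|_*/c_0$. If in addition $\|\varrho\|_*/\lambda$ is below a sufficiently small constant, then $\beta$ has the same support and signs as $\beta_0$.*

**Proof.** Put $\beta^\circ=\beta_0+e$ and $\zeta=\beta-\beta^\circ$. The vector $\beta^\circ$ is feasible and $\zeta$ is sparse. Comparing the criterion at $\beta$ and $\beta^\circ$ gives
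$$0\ge\varrho^\top\zeta+\frac{c_0}4\|\zeta\|^2+\sum_j\Big\{\frac{c_0}4\zeta_j^2+(\xi+\hat Ae)_j\zeta_j+p_\lambda(|\beta_j|)-p_\lambda(|\beta_j^\circ|)\Big\}.$$
We claim that each term of the sum is nonnegative. For $j\notin S$, use $p_\lambda(t)\ge\lambda\min(t,\lambda)$ and take $c_1=\min(1/2,c_0/4)$. For $j\in S$, we have $(\xi+\hat Ae)_j=0$, and the penalties cancel unless $|\beta_j|<a\lambda$. In that case $|\zeta_j|\ge(C_1-1-a)\lambda$. For large $C_1$, the quadratic term then exceeds $\sup p_\lambda=(a+1)\lambda^2/2$. This proves the claim and the bound on $\|\zeta\|$.

If $\|\varrho\|_*/\lambda$ is small, then $\|\zeta\|<\lambda$, so the signs on $S$ are correct. If $\beta_j\ne0$ for some $j\notin S$, stationarity in that coordinate gives
$$\lambda=|(\xi+\hat Ae+\varrho+\hat A\zeta)_j|\le\lambda/2+C\|\varrho\|_*,$$
which is a contradiction. ∎

**Lemma A.6.** *For $0\le r\le s-1$, an estimator of level $r$ can be written as $\beta_0+e+\zeta$, where $e$ is supported on $S$,*
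$$e=\mathcal D(1),\qquad\|\zeta\|=O_P\{L(\rho^{r+1}+n^{-3/4})\},$$
*and $(e,\zeta)$ depends only on $\mathcal G$ and the blocks used by that estimator. For $r\ge1$ we have $e_S=-\hat A_{SS}^{-1}\xi_S$ with $\xi=V+\mathcal D(1/\tau)$, where $V$ belongs to the last update. For $r=s-1$, the estimator has the support and signs of $\beta_0$ with probability tending to one.*

**Proof.** For $r=0$, take $e=0$ and $\zeta=-\theta_0$. Assume the result for some $r\le s-2$. The inputs of the next update satisfy $\theta_l=\theta_0+e_l+\zeta_l$, with $\zeta_l$ sparse. The pairs $(e_l,\zeta_l)$ are independent of each other and of $B,B'$. Since $\|e_l\|\le\sqrt k\|e_l\|_\infty=O_P(\rho)$, we have $\|\theta_l\|=O_P(L\rho)$.

The gradient at $\beta_0$ of the unpenalized part of (2.2) is $\sum_jT_j[\theta_1,\dots,\theta_j]-\hat A(\theta_1-\theta_0)$. Telescoping each multilinear term writes this gradient as $\xi+\varrho$, where
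$$\xi=\sum_{j=0}^{s-1}(T_j-E_{\mathcal G}T_j)[\theta_1,\dots,\theta_j]+(\bar T_1-\hat A)e_1+\sum_{j=2}^{s-1}\sum_{l=1}^j\bar T_j[\theta_1,\dots,\theta_{l-1},e_l,\theta_0,\dots,\theta_0],$$
$$\begin{aligned}\varrho={}&\sum_{j=0}^{s-1}(E_{\mathcal G}T_j-\bar T_j)[\theta_1,\dots,\theta_j]+\sum_{j=0}^{s-1}\bar T_j[\theta_0,\dots,\theta_0]\\&+(\bar T_1-\hat A)\zeta_1+\sum_{j=2}^{s-1}\sum_{l=1}^j\bar T_j[\theta_1,\dots,\theta_{l-1},\zeta_l,\theta_0,\dots,\theta_0].\end{aligned}$$
Here $E_{\mathcal G}T_j$ is the mean of the multilinear map, taken before the arguments are inserted. Lemmas A.2 and A.4(a) give
$$\|\varrho\|_*=O_P\{L(n^{-3/4}+\rho^s+\rho\max_l\|\zeta_l\|)\}=O_P\{L(\rho^{r+2}+n^{-3/4})\}.$$

In the first sum of $\xi$, the terms with $j\ge1$ are $\mathcal D(L\rho)$, by Lemma A.4(a) applied conditionally on the inputs. Now consider a term containing $e_l$. Its inner product with a sparse $v$ has the form $\tilde v^\top e_l$, where $\tilde v$ is supported on $S$. By Lemma A.2(a) and (c), $\sup_v\|\tilde v\|=O_P(L\rho)$. The vector $\tilde v$ depends only on $\mathcal G$ and $\theta_1,\dots,\theta_{l-1}$, so it is independent of $e_l$. These terms are therefore $\mathcal D(L\rho)$ as well. By Lemma A.4(b),
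$$\xi=V+\mathcal D(1/\tau)=\mathcal D(1).$$

Define $e$ as in Lemma A.5. Then $e=\mathcal D(1)$. Each coordinate of $e$ and of $\xi+\hat Ae$ is the inner product of $\xi$ with a $\mathcal G$-measurable vector of bounded norm and at most $k+1$ nonzero entries. Hence
$$\|e\|_\infty+\|\xi+\hat Ae\|_\infty=O_P(\sqrt{\log p/n})=o_P(\lambda).$$
Lemma A.5 completes the induction. At level $s-1$ we have $\|\varrho\|_*=o_P(n^{-1/2})=o_P(\lambda)$, so the last assertion of that lemma also applies. ∎

**Proof of Theorem 3.1.** At level $s-1$, $\|\zeta\|=o_P(n^{-1/2})$. The variance bound in Lemma A.4 gives $E_{\mathcal G}\|V_S\|^2\le Ck/n$. The restriction to $S$ of a $\mathcal D(1/\tau)$ vector has norm $O_P\{\tau^{-1}\sqrt{k\log(2k)/n}\}=o_P(\sqrt{k/n})$. Thus $\|e\|=O_P(\sqrt{k/n})$. Averaging the two estimators preserves this rate. ∎

**Proof of Theorem 3.2.** With probability tending to one, both estimators of level $s-1$ have the support and signs of $\beta_0$. This proves (1).

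For (2), let $\beta^\dagger$ be the estimator whose last update uses $B_*$. Put
$$v_1=\hat A_{SS}^{-1}(I^*_{SS})^{1/2}\alpha,\qquad v_0=(I^*_{SS})^{-1/2}\alpha,$$
both extended by zeros. They have bounded norms, and $\|v_1-v_0\|=o(1)$ by Lemma A.3(b). By Lemma A.6,
$$\alpha^\top(I^*_{SS})^{1/2}(\beta^\dagger_S-\beta_{0S})=-v_1^\top V+o_P(n^{-1/2}).$$
Since $E(\ell^*\mid Z)=0$, the variable $v_1^\top V+|B_*|^{-1}\sum_{i\in B_*}v_0^\top\ell^*(W_i)$ is, given $\mathcal G$, a sum of independent centered terms. By Lemma A.1(d), its conditional variance is at most
$$\frac2{|B_*|^2}\sum_{i\in B_*}E\Big\{\Big(\frac{v_1^\top\Xi}{\bar h(Z)}+v_0^\top\ell^*\Big)^2+\frac1{\tau^2}\Big(\frac{v_1^\top\Xi}{\bar h(Z)}\Big)^2\Bigm|Z=Z_i\Big\}.$$
Given only $B_1,B_2,B_3$, this bound has expectation $o(1/n)$ by Lemma A.3. Therefore
$$\alpha^\top(I^*_{SS})^{1/2}(\beta^\dagger_S-\beta_{0S})=\frac1{|B_*|}\sum_{i\in B_*}v_0^\top\ell^*(W_i)+o_P(n^{-1/2}).$$
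Averaging over the two halves gives the stated expansion. Its summands have mean 0 and variance 1, and Lemma A.3(a) gives Lindeberg's condition. This proves (2).

For (3), apply (2) to the unit vector proportional to $(I^*_{SS})^{-1/2}\alpha$, and use $\|\hat A_{SS}-I^*_{SS}\|=o_P(1)$. ∎

**Proof of Theorem 3.3.** Lemma A.1 holds with $\tilde F=F$ and $A(H)=E(\tilde G^{\otimes2}\int\omega\,dH)$.

Symmetry was used twice in Lemma A.2. In part (b), the expectation of $\tilde G$ times (A.4) is now the mean of $T_{\rm c}$, and so it is canceled exactly. In part (c), deleting $\Delta$ gives the new $A(F)$ directly. The proof of Lemma A.3 applies with $\tilde G'$, $m$ and $\tilde m$ replaced by zero.

The only new term in Lemma A.4 is $T_{\rm c}-E_{\mathcal G}T_{\rm c}$. In direction $v$, its kernel is bounded by $C\tau^2b|v^\top\tilde G_i|=C|v^\top\tilde G_i|/\tau$. The same Hoeffding decomposition shows that this term is $\mathcal D(1/\tau)$. The remaining arguments use only the conclusions of Lemmas A.1–A.4 and are unchanged. ∎

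**Proof of Proposition 4.1.** Put $\mu_\beta=g(\beta^\top X)$, $d=\mu_\beta-\mu(X)$ and $\mathcal E=\{|\mu_\beta|\le M,\ |\mu(X)|\le M\}$. Let $d'$ and $\mathcal E'$ be the same objects computed from $X'$. By (A.1), $\Pr(\mathcal E^c)\le C/M$ and $\|d\|_{L^4}\le C\|\beta-\beta_0\|$. For large $M$, (4.1) and the Cauchy–Schwarz inequality give
$$E\{(d-d')^2;\mathcal E\cap\mathcal E'\}\ge c\|\beta-\beta_0\|^2. \tag{A.9}$$
Enlarge $M$ so that $F(M)-F(-M)\ge1/2$. Then $\Gamma(t)=\int_{-3M}^{3M}F(u+t)\,du$ has derivative at least $1/2$ on $[-2M,2M]$. On $\mathcal E$,
$$\int\{H(u)-F(u+d)\}^2h(u+\mu_\beta)\,du\ge c\Big\{\Gamma(d)-\int_{-3M}^{3M}H\Big\}^2 .$$
For any constant $t_0$,
$$4E[\{\Gamma(d)-t_0\}^2;\mathcal E]\ge E[\{\Gamma(d)-\Gamma(d')\}^2;\mathcal E\cap\mathcal E'].$$
With (A.9), this proves the second part of (A5).

Letting $\beta\to\beta_0$ in (4.1) gives $\operatorname{Var}(v^\top G)\ge c$. For large $M$, the same truncation argument gives $E\{(v^\top G-t_0)^2;|\mu(X)|\le M\}\ge c$ for every $t_0$. Consequently
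$$v^\top I^*v=\int q(u)f(u)\,E\big[h(u+\mu(X))\{v^\top G-v^\top m(u)\}^2\big]\,du\ge c\int_{-M}^Mqf\,du>0 .$$
Finally, by (A2), an everywhere positive $h$ is bounded away from zero on every compact interval. ∎

## References

Bickel, P. J. (1982). On adaptive estimation. *Ann. Statist.* 10.

Bradic, J., Fan, J. and Jiang, J. (2011). Regularization for Cox's proportional hazards model with NP-dimensionality. *Ann. Statist.* 39.

Chang, W. and Kuchibhotla, A. K. (2026). Sharp debiasing for smooth functional estimation in Banach spaces. arXiv:2604.01470.

Cosslett, S. R. (1987). Efficiency bounds for distribution-free estimators of the binary choice and the censored regression models. *Econometrica* 55.

Eftekhari, H., Banerjee, M. and Ritov, Y. (2021). Inference in high-dimensional single-index models under symmetric designs. *J. Mach. Learn. Res.* 22.

Fan, J. and Li, R. (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. *J. Amer. Statist. Assoc.* 96.

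Fan, J. and Lv, J. (2011). Nonconcave penalized likelihood with NP-dimensionality. *IEEE Trans. Inform. Theory* 57.

Groeneboom, P. and Hendrickx, K. (2018). Current status linear regression. *Ann. Statist.* 46.

Khan, S., Lan, X., Tamer, E. and Yao, Q. (2021). Estimating high dimensional monotone index models by iterative convex optimization. arXiv:2110.04388.

Klein, R. W. and Spady, R. H. (1993). An efficient semiparametric estimator for binary response models. *Econometrica* 61.

Koltchinskii, V. and Li, M. (2023). Functional estimation in high-dimensional and infinite-dimensional models. arXiv:2310.16129.

Koltchinskii, V. and Zhilova, M. (2021). Efficient estimation of smooth functionals in Gaussian shift models. *Ann. Inst. H. Poincaré Probab. Statist.* 57.

Lewbel, A. (2000). Semiparametric qualitative response model estimation with unknown heteroscedasticity or instrumental variables. *J. Econometrics* 97.

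Lewbel, A. and Schennach, S. M. (2007). A simple ordered data estimator for inverse density weighted expectations. *J. Econometrics* 136.

Li, G. and Zhang, C.-H. (1998). Linear regression with interval censored data. *Ann. Statist.* 26.

Lin, L., Su, F., Mou, W., Ding, P. and Wainwright, M. J. (2024). When is it worthwhile to jackknife? Breaking the quadratic barrier for Z-estimators. arXiv:2411.02909.

Murphy, S. A., van der Vaart, A. W. and Wellner, J. A. (1999). Current status regression. *Math. Methods Statist.* 8.

Ouyang, F. and Yang, T. T. (2023). High dimensional binary choice model with unknown heteroskedasticity or instrumental variables. Preprint.

Pak, D. et al. (2024). Variable selection in ultra-high dimensional feature space for the Cox model with interval-censored data. arXiv:2405.01275.

Portnoy, S. (1988). Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity. *Ann. Statist.* 16.

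Schick, A. (1986). On asymptotically efficient estimation in semiparametric models. *Ann. Statist.* 14.

Tian, G.-L., Wang, M. and Song, L. (2014). Variable selection in the high-dimensional continuous generalized linear model with current status data. *J. Appl. Statist.* 41.

Wainwright, M. J. (2009). Information-theoretic limits on sparsity recovery in the high-dimensional and noisy setting. *IEEE Trans. Inform. Theory* 55.

Zhang, C.-H. and Zhang, T. (2012). A general theory of concave regularization for high-dimensional sparse estimation problems. *Statist. Sci.* 27.
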